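# A Short Proof of Strong Convergence of the Multi-Parameter Projection Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Muu and Quy proposed a regularized projection method for a solvable variational inequality with a monotone Lipschitz operator in a Hilbert space. They showed that it converges strongly to the solution selected by a strongly monotone Lipschitz operator. We give a short, self-contained proof of their theorem from a single one-step estimate and a single weak compactness argument. The iterates visit every ball around the selected solution infinitely often and leave it only finitely often. The proof needs no regularized solutions, no preliminary bound on the iterates and no lemma on recursive inequalities. It assumes only that the positive regularization parameters tend to zero and have a divergent sum, so the slow variation hypothesis of the original theorem can be deleted. Two scalar examples show that neither remaining condition can be omitted.

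**Keywords:** variational inequality, monotone operator, projection and contraction method, regularization, strong convergence.

**AMS Subject Classification:** 65K15; 47J20; 47J25.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $\Omega\subset\mathcal H$ and a monotone Lipschitz continuous operator $\mathcal A:\mathcal H\to\mathcal H$. These data define the variational inequality problem

$$\text{find } u^*\in\Omega \text{ with } \langle \mathcal Au^*,w-u^*\rangle\ge0 \text{ for every } w\in\Omega. \tag{VIP}$$

Its solution set $S=VI(\mathcal A,\Omega)$ is assumed to be nonempty. A strongly monotone Lipschitz continuous operator $\mathcal F$ selects one solution $u^\dagger$, namely the only element of $VI(\mathcal F,S)$:

$$u^\dagger\in S,\qquad \langle\mathcal Fu^\dagger,x-u^\dagger\rangle\ge0\quad\forall x\in S. \tag{1.1}$$

Many algorithms for (VIP) have the form

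$$v_n=P_\Omega(u_n-\lambda_n\mathcal Au_n),\qquad u_{n+1}=P_{C_n}(u_n-s_n\lambda_n\mathcal Av_n),$$

where $P$ denotes the metric projection. Korpelevich's extragradient method [15] takes $C_n=\Omega$ and $s_n=1$. Censor, Gibali and Reich [7] let $C_n$ be a half-space containing $\Omega$, which makes the second projection explicit. Projection and contraction methods [6, 11, 21] compute $s_n$ from the current iterates, and Dong, Jiang and Gibali [10] combined these two modifications. In infinite dimensions, the general convergence theorems for such schemes give weak convergence.

Hieu, Muu and Quy [13] added a vanishing term $\alpha_n\mathcal Fu_n$ to the operator in both steps. Their main result [13, Theorem 1] states that the resulting method, Algorithm 1 below, converges strongly to $u^\dagger$ if the positive numbers $\alpha_n$ satisfy

$$\text{(C1)}\ \ \alpha_n\to0,\qquad \text{(C2)}\ \ \sum_n\alpha_n=+\infty,\qquad \text{(C3)}\ \ \frac{\alpha_n-\alpha_{n-1}}{\alpha_n^2}\to0.$$

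There are two established ways to prove results of this kind. The first compares $u_n$ with the solution of the regularized problem for $\mathcal A+\alpha_n\mathcal F$; see [1, 23], and [8] for a recent use in residual estimates. The proof in [13], the only one we know for Algorithm 1, is of this type. It quotes the boundedness, stability and strong convergence of the regularized solutions. It then estimates one step of the method and the motion of the comparison point, and finishes with a lemma of Xu [22]. Condition (C3) serves to control that motion.

The second way, developed by Maingé [17, 18] for other iterations, compares $u_n$ with $u^\dagger$ itself and does not need (C3); see also [16]. One first proves that the iterates are bounded. One then treats two cases, according to whether $\|u_n-u^\dagger\|$ is eventually nonincreasing. The two cases can be delegated to a lemma of Saejung and Yotkaew [20], or the whole argument to a general convergence theorem as in [2], but the work is then done in the quoted result. For a merely convex upper-level objective, a setting not considered here, weak convergence under an additional summability condition is obtained in [5].

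In this paper we prove the theorem of [13] under (C1) and (C2) alone, without these auxiliary steps. Completing a square gives an inequality

$$\|u_{n+1}-u^\dagger\|^2\le\|u_n-u^\dagger\|^2-\tau_nD_n,\qquad \tau_n>0,\quad\sum_n\tau_n=+\infty,$$

in which $D_n$ is, for large $n$, a sum of two squares minus a constant. An upper bound on $D_n$ therefore gives both boundedness and a small residual, at exactly the indices where they are needed. We deduce that $u_{n+1}\to u^\dagger$ along every infinite set of indices on which $\limsup D_n\le0$. This one fact forces the iterates into each ball around $u^\dagger$ and eventually keeps them there.

Several ingredients are borrowed. The stepsize bounds and the projection estimate are standard for projection and contraction methods [6, 10, 12, 13]. Examining the steps at which the distance to the limit increases is Maingé's idea [17, 18], and his argument is the closest predecessor of ours. The ball in Remark 1 has a counterpart in the work of Attouch and Czarnecki [3] on regularized dynamics. For regularized subgradient flows, the analogues of (C1) and (C2) are known to suffice [9]. Our contribution is the choice of $D_n$, the short argument that it permits, and the resulting removal of (C3) for this algorithm.

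Section 2 collects two classical facts. Section 3 states the method and proves its convergence. Section 4 examines the conditions on $\alpha_n$ and compares the proofs, and Section 5 concludes.

## 2 Preliminaries

**Definition 1.** Let $\gamma,L>0$. An operator $\mathcal B:\mathcal H\to\mathcal H$ is *monotone*, *$\gamma$-strongly monotone* or *$L$-Lipschitz continuous* if, respectively,

$$\langle\mathcal Bx-\mathcal By,x-y\rangle\ge0,\qquad \langle\mathcal Bx-\mathcal By,x-y\rangle\ge\gamma\|x-y\|^2,\qquad \|\mathcal Bx-\mathcal By\|\le L\|x-y\|$$

for all $x,y\in\mathcal H$.

From now on, $\mathcal A$ is monotone and $L$-Lipschitz continuous, $\mathcal F$ is $\gamma$-strongly monotone and $k$-Lipschitz continuous, and $S\ne\emptyset$.

Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and closed convex sets are weakly closed. These facts and the next lemma can be found in [4].

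**Lemma 1.** *Let $C\subset\mathcal H$ be nonempty, closed and convex. Then $P_C$ is nonexpansive, and a point $y\in C$ equals $P_C(x)$ if and only if $\langle x-y,w-y\rangle\le0$ for all $w\in C$.*

For $y=P_C(x-g)$, expanding the squares shows that this characterization is the same as

$$\|y-w\|^2\le\|x-w\|^2-\|x-y\|^2+2\langle g,w-y\rangle\quad\forall w\in C. \tag{2.1}$$

The following lemma is also classical [14], and part (i) goes back to Minty [19]. We include the proof.

**Lemma 2.** (i) *A point $x\in\Omega$ belongs to $S$ if and only if $\langle\mathcal Aw,w-x\rangle\ge0$ for all $w\in\Omega$.*

(ii) *Exactly one point $u^\dagger$ satisfies (1.1).*

*Proof.* (i) Necessity follows from monotonicity. For sufficiency, replace $w$ by $x+t(w-x)$ with $0<t<1$, divide by $t$ and let $t\to0$.

(ii) By (i), $S$ is closed and convex. Put $G=I-\gamma k^{-2}\mathcal F$. Expanding the square gives $\|Gx-Gy\|^2\le(1-\gamma^2/k^2)\|x-y\|^2$. Hence $P_S\circ G$ is a contraction and has a unique fixed point. By Lemma 1, its fixed points are the solutions of (1.1). □

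## 3 The multi-parameter projection method

Let $\{\alpha_n\}\subset(0,+\infty)$ satisfy (C1) and (C2). The method of [13] is the following.

**Algorithm 1.**

**Initialization.** Choose $u_0\in\mathcal H$, $\beta,\sigma>0$, $r\in(0,2)$ and $l,\mu\in(0,1)$.

**Iteration** $n=0,1,2,\dots$

1. Let $\lambda_n$ be the largest number in $\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which the point $v_n=P_\Omega\big(u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n)\big)$ satisfies
$$\lambda_n\|\mathcal Au_n-\mathcal Av_n\|\le\mu\|u_n-v_n\|. \tag{3.1}$$
2. Put
$$d_n=u_n-v_n-\lambda_n(\mathcal Au_n-\mathcal Av_n),\qquad g_n=\lambda_n(\mathcal Av_n+\alpha_n\mathcal Fu_n),$$
$$T_n=\{w\in\mathcal H:\langle d_n-g_n,w-v_n\rangle\le0\},\qquad \beta_n=\min\Big\{\beta,\frac{\langle d_n,u_n-v_n\rangle}{\|d_n\|^2}\Big\},$$
with $\beta_n=\beta$ if $d_n=0$.
3. Set $u_{n+1}=P_{T_n}(u_n-r\beta_ng_n)$.

Only the notation differs from [13, Algorithm 1], because

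$$g_n=\lambda_n(\mathcal A+\alpha_n\mathcal F)v_n+\lambda_n\alpha_n(\mathcal Fu_n-\mathcal Fv_n),\qquad d_n-g_n=u_n-\lambda_n(\mathcal A+\alpha_n\mathcal F)u_n-v_n.$$

The second identity and Lemma 1 show that $\Omega\subset T_n$. We begin with the stepsizes.

**Lemma 3.** *Step 1 is well defined. For every $n$, we have $\min\{\sigma,\mu l/L\}\le\lambda_n\le\sigma$, $\ \min\{\beta,1/2\}\le\beta_n\le\beta$, and*

$$2\langle d_n,u_n-v_n\rangle\ge\|d_n\|^2+(1-\mu^2)\|u_n-v_n\|^2. \tag{3.2}$$

*Proof.* Every trial stepsize not exceeding $\mu/L$ satisfies (3.1). So the search terminates, and either $\lambda_n=\sigma$ or $\lambda_n/l>\mu/L$. Inequality (3.1) says that $\|d_n-(u_n-v_n)\|\le\mu\|u_n-v_n\|$, and squaring gives (3.2). By (3.2), the quotient in the definition of $\beta_n$ is at least $1/2$ when $d_n\neq0$. □

Put $q=u^\dagger-\gamma^{-1}\mathcal Fu^\dagger$ and $R=\|u^\dagger-q\|$, so that

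$$\|v-q\|^2-R^2=\|v-u^\dagger\|^2+\frac2\gamma\langle\mathcal Fu^\dagger,v-u^\dagger\rangle\quad\forall v\in\mathcal H. \tag{3.3}$$

With $c=(2-r)(1-\mu^2)/2>0$, define

$$\tau_n=\gamma r\beta_n\lambda_n\alpha_n,\qquad M_n=\frac{c}{\gamma\lambda_n\alpha_n}-\frac{k^2}{\gamma^2},\qquad D_n=\|v_n-q\|^2+M_n\|u_n-v_n\|^2-R^2.$$

Lemma 3, (C1) and (C2) give

$$\tau_n>0,\qquad\tau_n\to0,\qquad\sum_n\tau_n=+\infty,\qquad M_n\to+\infty. \tag{3.4}$$

**Lemma 4.** *For every $n$,*

$$\|u_{n+1}-u^\dagger\|^2\le\|u_n-u^\dagger\|^2-\tau_nD_n. \tag{3.5}$$

*Proof.* We drop the index $n$ and write $u^+=u_{n+1}$ and $s=r\beta_n$. Since $u^\dagger\in\Omega\subset T_n$, inequality (2.1) gives

$$\|u^+-u^\dagger\|^2\le\|u-u^\dagger\|^2+\Big[2s\langle g,v-u^+\rangle-\|u-u^+\|^2\Big]-2s\langle g,v-u^\dagger\rangle. \tag{3.6}$$

Because $u^+\in T_n$, the bracket is at most

$$\begin{aligned}
2s\langle d,v-u^+\rangle-\|u-u^+\|^2&=s^2\|d\|^2-2s\langle d,u-v\rangle-\|u-u^+-sd\|^2\\
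&\le-(2-r)s\langle d,u-v\rangle\le-cs\|u-v\|^2.
\end{aligned}$$

Here we used $s\|d\|^2\le r\langle d,u-v\rangle$, which holds by the definition of $\beta_n$, and then (3.2).

For the last term of (3.6), Lemma 2(i) gives $\langle\mathcal Av,v-u^\dagger\rangle\ge0$, and so $\langle g,v-u^\dagger\rangle\ge\lambda\alpha\langle\mathcal Fu,v-u^\dagger\rangle$. Write $\mathcal Fu=\mathcal Fu^\dagger+(\mathcal Fv-\mathcal Fu^\dagger)+(\mathcal Fu-\mathcal Fv)$. The assumptions on $\mathcal F$, Young's inequality and (3.3) yield

$$\begin{aligned}
2\langle\mathcal Fu,v-u^\dagger\rangle&\ge2\langle\mathcal Fu^\dagger,v-u^\dagger\rangle+2\gamma\|v-u^\dagger\|^2-2k\|u-v\|\,\|v-u^\dagger\|\\
&\ge2\langle\mathcal Fu^\dagger,v-u^\dagger\rangle+\gamma\|v-u^\dagger\|^2-\frac{k^2}{\gamma}\|u-v\|^2\\
&=\gamma\Big(\|v-q\|^2-R^2-\frac{k^2}{\gamma^2}\|u-v\|^2\Big).
\end{aligned}$$

Inserting both estimates into (3.6) gives (3.5). □

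**Lemma 5.** *If $J\subset\mathbb N$ is infinite and $\limsup_{n\in J}D_n\le0$, then $u_{n+1}\to u^\dagger$ as $n\to\infty$ in $J$.*

*Proof.* All sequences and limits in this proof are taken along $J$. By (3.4), after discarding finitely many indices we have $M_n>0$ and

$$\|v_n-q\|^2+M_n\|u_n-v_n\|^2\le R^2+1.$$

Thus $\{v_n\}$ is bounded and, as $M_n\to+\infty$, we have $u_n-v_n\to0$. Consequently $\{\mathcal Fu_n\}$ is bounded, and $d_n\to0$ by (3.1). For each $w\in\Omega\subset T_n$, monotonicity and the definition of $T_n$ give

$$\langle\mathcal Aw,w-v_n\rangle\ge\langle\mathcal Av_n,w-v_n\rangle\ge\langle\lambda_n^{-1}d_n-\alpha_n\mathcal Fu_n,\,w-v_n\rangle.$$

The right-hand side tends to $0$ by Lemma 3 and (C1). Every weak cluster point of $\{v_n\}$ lies in $\Omega$, and therefore in $S$ by Lemma 2(i). Since $\{v_n\}$ is bounded, (1.1) implies that $\liminf\langle\mathcal Fu^\dagger,v_n-u^\dagger\rangle\ge0$. By (3.3),

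$$\limsup\|v_n-u^\dagger\|^2\le\limsup\Big(D_n-\frac2\gamma\langle\mathcal Fu^\dagger,v_n-u^\dagger\rangle\Big)\le0.$$

Hence $v_n\to u^\dagger$ and $u_n\to u^\dagger$. Finally, $D_n\ge-R^2$, so (3.5) gives $\|u_{n+1}-u^\dagger\|^2\le\|u_n-u^\dagger\|^2+\tau_nR^2\to0$. □

We can now prove the main result.

**Theorem 1.** *Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $\mathcal A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous with $VI(\mathcal A,\Omega)\ne\emptyset$, and let $\mathcal F:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous. If $\alpha_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=+\infty$, then the iterates $u_n$ of Algorithm 1 converge strongly to the unique point $u^\dagger\in VI(\mathcal F,VI(\mathcal A,\Omega))$.*

*Proof.* Let $B$ be a closed ball of positive radius centered at $u^\dagger$.

*The iterates visit $B$ infinitely often.* Summing (3.5) gives $\sum_{n=0}^N\tau_nD_n\le\|u_0-u^\dagger\|^2$ for all $N$. Since $\sum_n\tau_n=+\infty$, we must have $\liminf D_n\le0$. By Lemma 5, a subsequence of $\{u_n\}$ converges to $u^\dagger$.

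*They leave $B$ only finitely often.* Let $J=\{n:u_n\in B,\ u_{n+1}\notin B\}$. By (3.5), $D_n<0$ for all $n\in J$. If $J$ were infinite, Lemma 5 would give $u_{n+1}\to u^\dagger$ along $J$, contradicting $u_{n+1}\notin B$.

Therefore $u_n\in B$ for all large $n$. As the radius was arbitrary, $u_n\to u^\dagger$. □

For $\mathcal Fu=u-u^g$, Lemma 1 identifies the solution of (1.1) as $P_S(u^g)$. This gives [13, Corollary 1] without (C3).

**Corollary 1.** *Under the assumptions of Theorem 1, if $\mathcal Fu=u-u^g$ for some $u^g\in\mathcal H$, then $u_n$ converges strongly to the solution of* (VIP) *nearest to $u^g$.*

*Remark 1.* The quantity $D_n$ has a geometric meaning. By Lemma 1, (1.1) says that $u^\dagger=P_S(q)$. Thus the closed ball with center $q$ and radius $R$ meets $S$ only at $u^\dagger$. By (3.5), a late step can move away from $u^\dagger$ only if $v_n$ lies in this ball and nearly solves (VIP). These two requirements together force $v_n$ to be close to $u^\dagger$.

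*Remark 2.* The proof also covers the self-adaptive rule of [13, Remark 1]. There the line search is replaced by $\lambda_0>0$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n+p_n,\ \frac{\mu\|u_n-v_n\|}{\|\mathcal Au_n-\mathcal Av_n\|}\Big\},\qquad p_n\ge0,\quad\sum_np_n<+\infty,$$

where a quotient with zero denominator is read as $+\infty$. By induction, $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. Also, $\lambda_n+\sum_{i\ge n}p_i$ is nonincreasing, so $\lambda_n$ has a positive limit. Since

$$\lambda_n\|\mathcal Au_n-\mathcal Av_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|u_n-v_n\|,$$

inequality (3.1) holds for large $n$ with $(1+\mu)/2$ in place of $\mu$. We used the line search only through (3.1) and positive upper and lower bounds on $\lambda_n$. The proof therefore applies to a tail of the sequence, and Theorem 1 holds for this rule too.

## 4 Illustrations and comparison

The role of the conditions on $\alpha_n$ can be seen by exact computation. In the first two examples, $\mathcal H=\Omega=\mathbb R$, $r=\beta=1$ and $\sigma=\mu=1/2$. In both of them one finds $\lambda_n=1/2$, $\beta_n=1$ and $T_n=\mathbb R$.

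*Example 1 [Condition (C1) is needed].* Let $\mathcal Au=u$ and $\mathcal Fu=u-1$, so that $u^\dagger=0$. The algorithm becomes

$$u_{n+1}=\tfrac34u_n+\tfrac14\alpha_n(1-u_n).$$

If $u_n\to0$, then $\alpha_n=(4u_{n+1}-3u_n)/(1-u_n)$ for large $n$, and hence $\alpha_n\to0$.

*Example 2 [Condition (C2) is needed].* Let $\mathcal A=0$ and $\mathcal Fu=u$. Again $u^\dagger=0$, and now $u_{n+1}=(1-\alpha_n/2)u_n$. If $u_0\ne0$ and $0<\alpha_n\le1$, then $u_n\to0$ exactly when $\sum_n\alpha_n=+\infty$.

*Example 3 [Parameters excluded by (C3)].* Theorem 1 applies to $\alpha_n=1/(n+1)$, for which the quotient in (C3) tends to $-1$. It also applies to $\alpha_n=(2+(-1)^n)/\sqrt{n+1}$, for which that quotient is unbounded.

The two established arguments and the present one all need stepsize bounds, a one-step estimate and weak compactness. In [13], weak compactness enters through the quoted convergence of the regularized solutions. Table 1 lists what each argument needs in addition.

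**Table 1.** Further ingredients of the convergence proofs.

| Ingredient | Proof in [13] | Maingé's approach (other iterations) | Section 3 |
|---|---|---|---|
| Stability and convergence of regularized solutions | yes | no | no |
| Separate proof of boundedness | for the regularized solutions | for the iterates | no |
| Auxiliary lemma on real sequences | [22] | [18] with two cases, or [20] | no |
| Condition (C3) | yes | no | no |

## 5 Conclusions

Under the operator assumptions of [13], strong convergence of the multi-parameter projection method follows from inequality (3.5) and one subsequence argument, using only elementary Hilbert space theory. The proof covers both the line search and the self-adaptive stepsizes. It asks only that the positive regularization parameters tend to zero and have a divergent sum, and neither requirement can be omitted. Like the original theorem, the result is qualitative and gives no rate of convergence to $u^\dagger$.
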